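# Planted Dictionaries and Minimax Redundancy for ψ-Mixing Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax redundancy of a class of sources is the price of not knowing which member of the class generates the data. Its worst case version is known asymptotically for memoryless, Markov and renewal sources. We study the nonparametric class of all stationary sources over an $m$-ary alphabet whose ψ-mixing coefficient across a gap of $g$ symbols is at most $\psi(g)$. We prove that if $0<\psi(0)<\infty$ and $\psi(g)\ge\psi(0)m^{-g}$ for all $g$, then the worst case minimax redundancy for strings of length $n$ is asymptotic to $\log_2(1+\psi(0))\,n/\log_m n$. The order $n/\log n$ does not depend on the mixing rate. It holds for every nonincreasing $\psi$ other than $0$ and $\infty$, except for binary one-dependent sources, and it holds for the average minimax redundancy whenever $\psi(1)>0$. If only the upper mixing inequality is imposed and $\psi$ decays subexponentially, the asymptotic formula holds with $\min_g m^g(1+\psi(g))$ in place of $1+\psi(0)$. For small $\psi(0)$ and arbitrary decay we find the worst case constant up to a factor $1+O(\psi(0))$; for finitely dependent sources it involves the capacity of a run-length constraint. The worst case lower bounds are obtained by planting the subwords of a typical string in a stationary source with controlled mixing coefficients.

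**Index terms:** Minimax redundancy, mixing sources, finitely dependent processes, Shtarkov sum, run-length constraints, universal coding.

## 1 Introduction

Every stationary ergodic source over a finite alphabet can be compressed to its entropy by a universal code. However, Shields [16] showed that no rate of convergence is valid for all such sources, and Shields and Weiss [17] showed the same for B-processes. Redundancy rates must therefore be found class by class. After settling the case of Markov sources, Jacquet and Szpankowski [10] named mixing sources and other nonparametric classes as the further goal of this program. Here we treat ψ-mixing sources, a standard model of weak dependence in the analysis of algorithms on strings (cf. [3, 19]).

We begin with some definitions. The alphabet is $\mathcal A=\mathbb Z_m$ with $m\ge2$ fixed, and $\log=\log_2$. For a class $\mathcal S$ of sources, the average and the worst case minimax redundancy are (cf. [6])

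$$
\bar R_n(\mathcal S)=\min_{\Lambda}\sup_{P\in\mathcal S}\mathbf E_P[\Lambda(X_1^n)+\log P(X_1^n)],\qquad
R_n^*(\mathcal S)=\min_{\Lambda}\sup_{P\in\mathcal S}\max_{x\in\mathcal A^n}[\Lambda(x)+\log P(x)], \tag{1}
$$

where $\Lambda$ runs over the length functions of uniquely decodable binary codes. Clearly $\bar R_n\le R_n^*$. By Shtarkov's theorem [18],

$$
\log D_n(\mathcal S)\le R_n^*(\mathcal S)\le \log D_n(\mathcal S)+1,\qquad D_n(\mathcal S)=\sum_{x\in\mathcal A^n}\sup_{P\in\mathcal S}P(x). \tag{2}
$$

For words $u,v$ let $P(u*^gv)=\sum_{z\in\mathcal A^g}P(uzv)$. A *mixing function* is a nonincreasing $\psi:\{0,1,\dots\}\to[0,\infty]$ that is neither identically $0$ nor identically $\infty$. We denote by $\mathcal S(\psi)$ the class of stationary sources such that

$$
(1-\psi(g))P(u)P(v)\le P(u*^gv)\le(1+\psi(g))P(u)P(v) \tag{3}
$$

for all words $u,v$ and all $g$ with $\psi(g)<\infty$. The larger class $\mathcal S^+(\psi)$ is defined by the upper inequality alone. If $\psi(G)=0$, the sources of either class are $G$-dependent, that is, the past and the future are independent across a gap of $G$ symbols.

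Our main result (Theorem 1) is that

$$
R_n^*(\mathcal S(\psi))\sim\log(1+\psi(0))\,\frac{n}{\log_m n} \tag{4}
$$

whenever $\psi(0)<\infty$ and $\psi(g)\ge\psi(0)m^{-g}$. Theorem 2 concerns the constant for other mixing functions. Theorem 3 shows that faster mixing does not improve the order $n/\log n$, unless the sources are binary and one-dependent. Theorem 4 is an average case analogue of (4), for sources with bounded mutual information between past and future.

The upper bound in (4) is the easy half. One cuts the string into blocks of length just below $\log_m n$, whose distribution can be learned, and pays $\log(1+\psi(0))$ bits at each cut. The converse says that this crude estimate is sharp. To prove it we need, for a typical string $x$, a stationary source that gains almost the full factor $1+\psi(0)$ on every $\log_m n$ symbols of $x$. This source must obey (3) for all words, however improbable. Concatenating independent blocks does not work, because the random phase needed for stationarity creates dependence at all distances. Instead, we give a small reward to almost every subword of $x$ of length slightly above $\log_m n$. We then correct the resulting weights so that they define an exactly finitely dependent process.

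For memoryless and Markov sources the minimax redundancy is of order $\log n$ and is known up to $o(1)$ in the worst case [7, 10, 12, 22]; see [2] for the average case. For renewal sources Csiszár and Shields [5] found the order $\sqrt n$, and Flajolet and Szpankowski [8] found the worst case constant. For mixing sources, the redundancy of particular codes has been studied (cf. [23]). The closest minimax result known to us is due to Wu, Hosseini and Santhanam [21]. They consider binary sources whose conditional probabilities change by a relative amount at most $\delta(\ell)$ when the past beyond $\ell$ symbols is altered. For $\delta(\ell)=\ell^{-c}$ with $c>1$ they obtain an average case lower bound of order $n/\log^{2c-1}n$. Their use of nearly uniform Markov chains of logarithmic order (see also [20]) reappears in our Theorem 4. We know of no earlier determination of even the order of (1) for a ψ-mixing class. Constructions of finitely dependent laws from signed weights go back to Shearer [15] and to Aaronson et al. [1]; the connection with hard-core partition functions is developed in [14].

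Section 2 derives the upper bound and states the theorems. Section 3 contains the constructions that prove them.

## 2 Main Results

With a mixing function $\psi$ we associate the first gap $G\in\{1,2,\dots,\infty\}$ at which it vanishes, and two constants:

$$
C_\psi=\min_{g\ge0}m^g(1+\psi(g)),\qquad \lambda_\psi=\text{the positive root of }\ (m-1)\sum_{j=1}^{G}\lambda^{-j}=1. \tag{5}
$$

Then $1<C_\psi<\infty$. The root $\lambda_\psi$ equals $m-1$ for $G=1$ and increases to $m$, its value for $G=\infty$.

For finite $G$, let $\mathcal R_\ell$ be the set of words of length $\ell$ whose first and last symbols are nonzero and which do not contain $G$ consecutive zeros. Since

$$
\sum_{\ell\ge1}|\mathcal R_\ell|z^\ell=\frac{(m-1)z}{1-(m-1)(z+\cdots+z^G)},
$$

we have $|\mathcal R_\ell|=\Theta(\lambda_\psi^\ell)$. Thus $\log\lambda_\psi$ is the capacity of a run-length constraint.

### 2.1 Block Codes for Mixing Sources

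**Lemma 1** *For every mixing function,*

$$
R_n^*(\mathcal S(\psi))\le R_n^*(\mathcal S^+(\psi))\le\big(\log C_\psi\cdot\log\lambda_\psi+o(1)\big)\frac n{\log n}. \tag{6}
$$

*If $\lambda_\psi=1$, that is, if $m=2$ and $\psi(1)=0$, then $R_n^*(\mathcal S^+(\psi))=O(n^{2/3})$.*

**Proof.** We start from the classical device of coding in blocks. Let $g$ attain the minimum in (5), and let $N=\lfloor n/(k+g)\rfloor$. Write $x=w_1z_1\cdots w_Nz_Nz'$ with $|w_j|=k$ and $|z_j|=g$. By (3), $P(x)\le(1+\psi(g))^N\prod_jP(w_j)$. Hence

$$
D_n\le m^{k+g}\,C_\psi^N\,U,\qquad U=\sum_{w_1,\dots,w_N}\ \sup_{P\in\mathcal S^+(\psi)}\prod_jP(w_j). \tag{7}
$$

Each type class over the alphabet $\mathcal A^k$ contributes at most $1$ to $U$, so $U\le(N+1)^{m^k}$. For $G=\infty$ we obtain (6) by taking $k=\lfloor\log_m(n/\log^4n)\rfloor$.

Now let $G<\infty$ and $\lambda=\lambda_\psi$. Put $\omega=e^{2\pi\sqrt{-1}/m}$ and $\hat P(\xi)=\mathbf E\,\omega^{\sum_i\xi_iX_i}$. Delete the leading and trailing zeros of $\xi\in\mathcal A^k$, and split the rest at its maximal zero runs of length at least $G$. By $G$-dependence, $\hat P(\xi)$ is a product of at most $k$ of the numbers $\hat P(\zeta)$, $\zeta\in\mathcal R_1\cup\dots\cup\mathcal R_k$. There are $O(k\lambda^k)$ such numbers, and all lie in the unit disc.

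Divide the disc into $O(\eta^{-2})$ pieces of diameter at most $\eta=1/(kNm^k)$. Group the sources according to the pieces containing these numbers. Within a group, Fourier inversion gives $|P(w)-P'(w)|\le k\eta$ for $w\in\mathcal A^k$. A group therefore contributes at most $(1+1/N)^N\le e$ to $U$, and

$$
\log U=O\big(k\lambda^k(k+\log n)\big).
$$

Take $k=\lfloor\log_\lambda(n/\log^4n)\rfloor$ if $\lambda>1$, and $k=\lceil n^{1/3}\rceil$ if $\lambda=1$. ∎

### 2.2 Worst Case Minimax Redundancy

**Theorem 1** *Let $\psi$ be a mixing function with $\psi(0)<\infty$ and $\psi(g)\ge\psi(0)m^{-g}$ for all $g$. Then, as $n\to\infty$,*

$$
R_n^*(\mathcal S(\psi))\sim\log(1+\psi(0))\,\frac n{\log_mn}.
$$

The hypothesis covers constant functions, the exponential rates $c\theta^g$ with $1/m\le\theta<1$, and the polynomial rates $\min\{c,Ag^{-a}\}$ with $A$ large enough. For example, binary sources with $\psi(g)=2^{-g}$ have $R_n^*\sim n/\log n$.

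**Remark.** Apply arithmetic coding with the add-one estimator to consecutive blocks of length $\lfloor\log_m(n/\log^4n)\rfloor$. This realizes (7) with $g=0$ and with $(N+1)^{m^k}$ in place of $U$. Thus one simple code, which does not depend on $\psi$, is asymptotically minimax for all the classes of Theorem 1.

The next theorem shows that both the minimum over $g$ and the run-length capacity are needed in (6).

**Theorem 2** *Let $\psi$ be a mixing function.*

(i) *If $e^{\gamma g}\psi(g)\to\infty$ for every $\gamma>0$, then*

$$
R_n^*(\mathcal S^+(\psi))\sim\log C_\psi\cdot\frac n{\log_mn}.
$$

(ii) *If $\psi(0)<1/36$, so that $C_\psi=1+\psi(0)$, then for any decay of $\psi$*

$$
\liminf_{n\to\infty}\frac{\log n}{n}R_n^*(\mathcal S(\psi))\ge(1-36\,\psi(0))\log C_\psi\cdot\log\lambda_\psi .
$$

For weakly dependent sources, then, what matters about the decay of $\psi$ is mainly where it vanishes exactly. Take $m=3$ and $\psi(0)=1/200$. If $\psi(1)=0$, the constant is at most $\log C_\psi$. If all $\psi(g)$ are positive, however small, it is at least $1.29\log C_\psi$.

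### 2.3 Growth Rate and Average Minimax Redundancy

**Theorem 3** *Let $\psi$ be any mixing function.*

(i) *We have $R_n^*(\mathcal S(\psi))=\Theta(n/\log n)$, unless $m=2$ and $\psi(1)=0$, in which case $R_n^*(\mathcal S(\psi))=O(n^{2/3})$.*

(ii) *If $\psi(1)>0$, then also $\bar R_n(\mathcal S(\psi))=\Theta(n/\log n)$.*

The order $n/\log n$ is familiar from the Lempel–Ziv code on memoryless and Markov sources [11, 13], where it is far from optimal. By Theorem 3, no code achieves a smaller order uniformly over the 2-dependent sources, even over those with arbitrarily small mixing coefficients.

In the average case, mutual information takes the place of $\log(1+\psi(0))$. Let $\mathcal I(E)$ be the class of stationary sources with $\mathbf I(X_1^a;X_{a+1}^{a+b})\le E$ for all $a,b$.

**Theorem 4** *For $0<E<\infty$ we have $\bar R_n(\mathcal I(E))\sim E\,n/\log_mn$.*

Bounding mutual information by $\log(1+\chi^2)$ gives $\mathcal S(\psi)\subset\mathcal I(\log(1+\psi(0)^2))$. Hence, under the hypothesis of Theorem 1 and for $\psi(0)<1$,

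$$
\limsup_{n\to\infty}\frac{\bar R_n(\mathcal S(\psi))}{R_n^*(\mathcal S(\psi))}\le\frac{\log(1+\psi(0)^2)}{\log(1+\psi(0))}<1 .
$$

In contrast with Markov sources, the two redundancies differ already in the leading term.

**Remark.** We do not know whether (6) is tight for $\mathcal S(\psi)$ for every $\psi$. We have also not determined the constant in Theorem 3(ii), nor the order of $\bar R_n(\mathcal S(\psi))$ when $\psi(1)=0$.

## 3 Analysis and Proofs

Auxiliary constants are fixed before $n\to\infty$, and all error terms are uniform in the words involved. The worst case lower bounds use the following consequence of (2): if for at least half of the strings $x\in\mathcal A^n$ some $P\in\mathcal S$ has $m^nP(x)\ge T$, then $R_n^*(\mathcal S)\ge\log T-1$.

We write $y_I$ for the restriction of a word $y$ to a set of positions $I$. A function of words is extended to *patterns* $u*^gv$ by summing over all fillings of the stars. We put

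$$
\rho_g(u,v)=\frac{P(u*^gv)}{P(u)P(v)}.
$$

An interval of positions in $u*^gv$ is *crossing* if it lies neither in $u$ nor in $v$. It is *spanning* if it meets both $u$ and $v$. Each construction has a parameter $k$, and a *window* is an interval of length $k$. There are at most $k$ spanning windows and at most $2g$ other crossing windows.

### 3.1 Two Useful Lemmas

A *kernel of range $L$* is a real function $\kappa$ on nonempty words that vanishes on words longer than $L$. Its partition function is

$$
Z(y)=\sum_{\{I_1,\dots,I_j\}}\kappa(y_{I_1})\cdots\kappa(y_{I_j}), \tag{8}
$$

where the sum runs over families of disjoint intervals in $[1,|y|]$ and the empty family contributes $1$. We call $\kappa$ *balanced* if summing it over the first symbol, or over the last symbol, always gives zero. We use the norm

$$
\|\kappa\|=\max_{|y|=2L}\sum_I|\kappa(y_I)|,
$$

with the sum taken over all intervals.

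**Lemma 2** *If $\kappa$ is balanced and $Z>0$, then $P(y)=m^{-|y|}Z(y)$ is a stationary source, and*

$$
m^g(\rho_g(u,v)-1)=\sum\frac{Z(u')}{Z(u)}\,\kappa(u''*^gv'')\,\frac{Z(v')}{Z(v)}, \tag{9}
$$

*where the sum is over the factorizations $u=u'u''$, $v=v''v'$ with $u'',v''$ nonempty.*

**Proof.** A term of (8) vanishes when summed over the symbol at an endpoint of one of its intervals. Hence $\sum_aZ(ya)=\sum_aZ(ay)=mZ(y)$, and $P$ is a stationary source. For the same reason, only families with no endpoint in the gap contribute to $Z(u*^gv)$. Those without a spanning interval give $m^gZ(u)Z(v)$. The others give $\sum Z(u')\kappa(u''*^gv'')Z(v')$. ∎

Splitting (8) according to the interval containing the last position, we find

$$
Z(y_1^i)=Z(y_1^{i-1})+\sum_{p\le i}Z(y_1^{p-1})\,\kappa(y_p^i). \tag{10}
$$

The next lemma shows that ratios of partition functions are stable under a small signed perturbation of a nonnegative kernel, even a large one.

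**Lemma 3** *Let $\kappa_0\ge0$ and $\kappa$ be kernels of range $L$ with partition functions $Z_0$ and $Z$. Suppose that*

$$
\|\kappa_0\|\le A,\qquad 0<\eta\le e^{-A}/2,\qquad \|\kappa-\kappa_0\|\le\delta:=\eta e^{-A}/12 .
$$

*Then $Z>0$. Moreover, $r=Z/Z_0$ satisfies $|r(y')-r(y)|\le\eta\,r(y)$ whenever $y'$ is a prefix or a suffix of $y$ with $|y|-|y'|\le L$.*

**Proof.** By symmetry it suffices to treat prefixes. Fix an infinite sequence $y$, and put $r_i=r(y_1^i)$, with $r_i=1$ for $i\le0$. By (10),

$$
r_i=\sum_{s=i-L}^{i-1}w_{is}r_s+e_i,\qquad |e_i|\le\sum_p|(\kappa-\kappa_0)(y_p^i)|\,|r_{p-1}|.
$$

Here $w_{is}\ge0$, $\sum_sw_{is}=1$ and $w_{i,i-1}\ge Z_0(y_1^{i-1})/Z_0(y_1^i)$. We used the fact that $Z_0$ does not decrease when a word is extended.

We claim that for every $j$ we have $r_j>0$ and the numbers $r_{j-L},\dots,r_j$ lie in an interval of length $\eta r_j$. This is trivial for $j\le0$. Assume it for $j$, and rescale so that $r_j=1$.

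For $j\le i\le j+L$, iterating the recurrence expresses $r_i$ as a convex combination of $r_{j-L},\dots,r_j$ plus an error of modulus at most $\sum_{j<s\le i}|e_s|$. By induction on $i$, we have $|r_i|\le2$ and this error is at most $2\delta$. The weight of $r_j$ in the combination is at least $Z_0(y_1^j)/Z_0(y_1^i)$, which is at least $e^{-A}$ by (10). Consequently $r_j,\dots,r_{j+L}$ lie in an interval of length

$$
(1-e^{-A})\eta+4\delta\le\eta(1-\eta-2\delta).
$$

Since $r_{j+L}\ge1-\eta-2\delta>0$, the claim holds for $j+L$. ∎

If $\kappa$ is balanced and Lemma 3 applies, then (9) yields

$$
m^g|\rho_g(u,v)-1|\le(1+\eta)^2\sum\frac{Z_0(u')}{Z_0(u)}\,|\kappa(u''*^gv'')|\,\frac{Z_0(v')}{Z_0(v)}, \tag{11}
$$

where both fractions are at most $1$.

### 3.2 The Dictionary of a String

Fix $0<\varepsilon<1$ and an integer $M\ge2$, and put

$$
h=\lceil\varepsilon\log_mn\rceil,\qquad k_0=\lceil\log_mn\rceil+h,\qquad k=k_0+3h,\qquad L=Mk .
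$$

Then $k\sim(1+4\varepsilon)\log_mn$ and $L/h=O(1)$. Choose a constant $\gamma>0$ so small that $\sum_{j\le2\gamma k}\binom{L+1}{j}\le m^{h/2}$ for large $n$. Call a set of integers *large* if it has at least $k_0$ elements and is a union of at most $\gamma k$ intervals. An interval of length $L$ has at most $m^{h/2}$ large subsets.

Divide $[1,n]$ into $\lfloor n/L\rfloor$ blocks of length $L$ and a remainder. A block is *good* for $x\in\mathcal A^n$ if $x_{T+d}\ne x_T$ for every large subset $T$ of the block and every $d\neq0$ with $T+d\subset[1,n]$. The *dictionary* $\mathcal D$ of $x$ consists of the words $x_I$, where $I$ is an interval of length at least $k$ inside a good block.

A dictionary word occurs only once in $x$. Placing it on an interval of integers therefore determines a translate of $x$. Two placed words are *aligned* if they determine the same translate. Aligned words agree wherever they overlap.

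**Lemma 4** (i) *At least half of the strings $x$ have $(1-o(1))n/L$ good blocks.*

(ii) *Two placed dictionary words that agree on a large set are aligned.*

**Proof.** For uniform $x$ and $d\ne0$, the differences $x_{i+d}-x_i$, $i\in T$, are independent and uniform. So a block is bad with probability at most $m^{h/2}nm^{-k_0}\le m^{-h/2}$, and Markov's inequality gives (i). If the words in (ii) were not aligned, the content of a large subset of a good block would reappear at a nonzero shift. ∎

In Sections 3.3 and 3.4.1 we fix a string $x$ as in Lemma 4(i).

### 3.3 Proof of Theorem 1

The upper bound follows from Lemma 1. For the lower bound put $c=\psi(0)$ and fix $0<t<\ln(1+c)$.

#### 3.3.1 A Nonnegative Kernel

Regard two windows as adjacent if they intersect. For $k\le\ell\le L$ let $a_\ell=\sum_W(t/k)^{|W|}$, where $W$ runs over the connected sets of windows with union $[1,\ell]$. Define $\kappa_0(w)=a_{|w|}$ for $w\in\mathcal D$, and $\kappa_0(w)=0$ otherwise. Every such $W$ contains the window $[1,k]$, so

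$$
\sum_\ell a_\ell\le\frac tk\Big(1+\frac tk\Big)^L\le\frac tk\,e^{tM},\qquad\|\kappa_0\|\le 2L\sum_\ell a_\ell\le A:=2Mte^{tM}. \tag{12}
$$

Call a set $W$ of windows of a word $y$ *admissible* if the union of each of its connected components carries a dictionary word. Then

$$
Z_0(y)=\sum_{W\text{ admissible}}(t/k)^{|W|}.
$$

Subsets of admissible sets are admissible. For $y=x$, any set of windows lying inside good blocks is admissible, and so

$$
\ln Z_0(x)\ge\Big(1-\frac1M-o(1)\Big)\frac{tn}k. \tag{13}
$$

We claim that for every fixed $g$,

$$
\sum\frac{Z_0(u')}{Z_0(u)}\,\kappa_0(u''*^gv'')\,\frac{Z_0(v')}{Z_0(v)}\le e^t-1+o(1). \tag{14}
$$

Let $\nu(z)$ be the number of spanning windows of $uzv$ that carry dictionary words. Suppose that such windows for two fillings $z,z'$ start within distance $h$ of each other. Their words agree on the overlap outside the gap, which is a large set. They are therefore aligned, and $z=z'$. It follows that $\sum_z\nu(z)\le k$, and that $\nu(z)>0$ for at most $k/h+1$ fillings.

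Multiplied by $Z_0(u)Z_0(v)$, the left side of (14) is the total weight, over all $z$, of the admissible sets for $uzv$ that have a component with spanning union. Such a set exists only if $\nu(z)>0$. It splits into an admissible set for $u$, an admissible set for $v$, and a nonempty set of crossing windows carrying dictionary words. The function $\nu\mapsto(1+t/k)^\nu-1$ is superadditive, so the left side of (14) is at most

$$
\sum_{z:\,\nu(z)>0}\Big((1+t/k)^{\nu(z)+2g}-1\Big)\le(1+t/k)^{k+2g(k/h+1)}-1 .
$$

This proves (14).

#### 3.3.2 Balancing the Kernel

The kernel $\kappa_0$ is not balanced. We now approximate it by a balanced kernel that also vanishes on long gaps. For a word $e$ of length $j$ put

$$
Q(e)=\frac{m^j\mathbf 1[e=0]-1}{m^j-1},
$$

so that $Q(0)=1$ and $\sum_eQ(e)=0$.

Fix a large integer $B$. For $b\in\mathbb Z_B$, divide $[1,\ell]$ into *cells* by cutting after positions $1$ and $\ell-1$ and after every position congruent to $b$ modulo $B$. There are at most $J=L/B+4$ cells. We take $B$ so large that $2J\le\gamma k$ and $4^J\le m^{h/2}$ for large $n$. For $|w|=\ell\in[k,L]$ define

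$$
K_b(e)=\prod_{\text{cells }I}Q(e_I),\qquad K=\frac1B\sum_bK_b,\qquad \kappa(w)=a_\ell\sum_{s\in\mathcal D,\ |s|=\ell}K(w-s).
$$

The first and last cells are single positions, so $\kappa$ is balanced. Any $2B$ consecutive positions contain a whole cell, so

$$
\kappa(u''*^gv'')=0\qquad\text{for } g\ge2B. \tag{15}
$$

**Lemma 5** *For large $n$ we have $\|\kappa-\kappa_0\|\le4A/B$. Moreover, every pattern $y$ of length at most $2L$ with fewer than $2B$ stars satisfies*

$$
\sum_I\big(|\kappa(y_I)|-\kappa_0(y_I)\big)_+\le4A/B .
$$

**Proof.** Let $w$ be a pattern of length $\ell\in[k,L]$ with fewer than $2B$ stars, possibly none. Let $s\in\mathcal D$ have length $\ell$. A *mismatch* is a non-star position at which $w$ and $s$ differ. A cell of length $j$ with $i$ stars contributes to $K_b(w-s)$ the factor

$$
\frac{m^j\mathbf 1[\text{no mismatch in the cell}]-m^i}{m^j-1}.
$$

Without a mismatch this factor lies in $[0,1]$, and it equals $1$ if $i=0$. With a mismatch its modulus is at most $\min\{1,2m^{i-j}\}$.

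*Step 1: only one dictionary word matters.* Let $T_b(s)$ be the union of the cells containing neither a star nor a mismatch. Call $s$ *near* if $|T_b(s)|\ge\ell-h$ for some $b$. Two near words agree on at least $\ell-2h\ge k_0$ positions, which form at most $2J$ intervals. By Lemma 4 there is at most one near word. The cells containing stars have total length less than $4B$, so a word without mismatches is near.

For every $s$ we have $|K_b(w-s)|\le2^Jm^{4B+|T_b(s)|-\ell}$. Given $T$, at most $m^{(k_0-|T|)_+}$ dictionary words have $T_b(s)=T$. Indeed, adding the first $(k_0-|T|)_+$ missing positions to $T$ produces a large set, and the values on that set determine $s$. Summing over the at most $2^J$ sets $T$ with $|T|<\ell-h$, and averaging over $b$, we obtain

$$
\sum_{s\text{ not near}}|K(w-s)|\le4^Jm^{4B-h}=o(1).
$$

*Step 2: an inner mismatch makes $K$ small.* Suppose that the near word $s$ has a mismatch at a position $p\in[B+1,\ell-B]$. On at least one side of $p$ there are no stars. Count the positions of the cell of $p$ on that side, including $p$. As $b$ varies, this count takes each of the values $1,\dots,B$ once. Therefore

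$$
|K(w-s)|\le\frac1B\sum_{f\ge1}2m^{-f}\le\frac2B .
$$

Call $w$ *exceptional* if it has a near word with at least one mismatch, and all the mismatches lie among the first $B$ and the last $B$ positions. If $w$ is not exceptional, Steps 1 and 2 give

$$
|\kappa(w)|\le\kappa_0(w)+3a_\ell/B .
$$

If in addition $w$ has no stars, they give $|\kappa(w)-\kappa_0(w)|\le3a_\ell/B$. By (12), these errors sum to at most $3A/B$ over the intervals of $y$. If $w$ is exceptional, then $\kappa_0(w)=0$ and $|\kappa(w)|\le2a_\ell$.

*Step 3: exceptional intervals are few.* Consider two exceptional intervals of $y$ with left endpoints $p,p'$, where $p+B\le p'\le p+h$. Both near words agree with $y$ on the non-star positions of $[p'+B,\,p+k-1-B]$. These form a large set, so the two words are aligned. The first has no mismatch in $[p',p'+B-1]$, and hence neither has the second.

Thus the left endpoints of exceptional intervals with a mismatch among their first $B$ positions differ by less than $B$ or by more than $h$. There are at most $B(2L/h+1)=O(1)$ such endpoints. The same holds for right endpoints and mismatches among the last $B$ positions. By (12), all exceptional intervals together contribute $O(1/k)$. ∎

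#### 3.3.3 Completion of the Proof

Choose $0<\eta\le e^{-A}/2$, and then $B$, so that

$$
4A/B\le\eta e^{-A}/12\qquad\text{and}\qquad(1+\eta)^2(e^t-1+4A/B)<c .
$$

By Lemmas 2, 3 and 5, the kernel $\kappa$ defines a stationary source $P$. For $g<2B$ and large $n$, combining (11), (14) and Lemma 5 gives

$$
|\rho_g-1|\le cm^{-g}\le\psi(g).
$$

For $g\ge2B$ we have $\rho_g=1$ by (15). Hence $P\in\mathcal S(\psi)$.

Lemma 3 also gives $Z(x)\ge(1+\eta)^{-\lceil n/L\rceil}Z_0(x)$. By (13),

$$
\ln\big(m^nP(x)\big)\ge\Big(t-\frac{t+1}M-o(1)\Big)\frac n{(1+4\varepsilon)\log_mn}.
$$

We let $n\to\infty$, and then $M\to\infty$, $\varepsilon\to0$ and $t\to\ln(1+c)$. This proves Theorem 1. ∎

**Remark.** The integer $B$ does not depend on $n$. So the constant of Theorem 1 is approached, to any given accuracy, by sources with a fixed range of dependence.

### 3.4 Proof of Theorem 2

#### 3.4.1 Proof of Theorem 2(i)

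By Lemma 1 only the lower bound is needed. We plant the dictionary in a Markov source that rewards dictionary words and penalizes their neighbors.

Fix $1<C<C_\psi$ and an integer $d_0$ with $m^{d_0}\ge2C$. Fix $0<\theta<1/2$ such that $Cm^{-g}+\theta<1+\psi(g)$ for $g\le d_0$. Put

$$
f(0)=C,\qquad f(d)=\theta\quad(1\le d\le d_0),\qquad f(d)=1\quad(d>d_0).
$$

Apply $f$ to the Hamming weight of a word, and average over $g$ of its symbols. If one of the other symbols is nonzero, the average is at most $1$. Otherwise it is at most $Cm^{-g}+\theta$ for $g\le d_0$. For $g>d_0$ it is at most $1$, because $(1-\theta)(m^{d_0}-1)>C-1$. In every case the average is at most a number $\beta_g$ with $1\le\beta_g<1+\psi(g)$.

Call a word $w$ of length $k$ *active* if it differs from some dictionary word $s$ of length $k$ in $d\le d_0$ of the positions $2,\dots,k-1$. By Lemma 4, $s$ is unique. For active $w$ put

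$$
\varphi(w)=\big(f(d)^{1/k}-1\big)\,Q(w_1-s_1)\,Q(w_k-s_k),
$$

and put $\varphi(w)=0$ otherwise. Then $\varphi$ is balanced, and $|\varphi|\le A_1/k$ with $A_1$ depending only on $C$ and $\theta$. Hence, for large $n$,

$$
P(y)=m^{-|y|}\prod_{\text{windows }I}(1+\varphi(y_I))
$$

is a stationary Markov source. With $z$ uniform on $\mathcal A^g$,

$$
\rho_g(u,v)=\mathbf E_z\prod_{I\text{ crossing}}\big(1+\varphi((uzv)_I)\big). \tag{16}
$$

*Short gaps.* Fix $g$. The active windows of $uzv$ that start in a given interval of length $h$ have aligned dictionary words. The first and the last of these windows cover the others, so together they contain at most $2d_0+4$ mismatching positions. Thus only $O(1)$ active crossing windows have a mismatch at an endpoint, and

$$
\rho_g(u,v)=\big(1+O(1/k)\big)\,\mathbf E_z\prod_{I\text{ spanning}}F_I(z)^{1/k}.
$$

Here $F_I(z)=f(d)$ if the window $I$ is active, and $F_I(z)=1$ otherwise. For a given $I$, Lemma 4 shows that at most one dictionary word occurs as $z$ varies. Therefore $\mathbf E_zF_I\le\beta_g$. There are at most $k$ factors, so Hölder's inequality gives, for large $n$,

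$$
\rho_g\le\big(1+O(1/k)\big)\beta_g<1+\psi(g).
$$

*Long gaps.* Let $g\ge2$ and expand the product in (16). If a nonempty set of crossing windows does not cover the gap, then some covered position of the gap is adjacent to an uncovered one. That position is an endpoint of one window of the set and lies in no other, so the term has mean zero. Hence

$$
|\rho_g-1|\le(1+A_1/k)^{k+g}\,\pi_g,
$$

where $\pi_g$ is the probability, over $z$, that the active windows cover the gap.

Suppose first that $g\le4k$. Take two adjacent intervals in the gap, each of length $r=\min\{h,\lfloor g/2\rfloor\}$. If the gap is covered, some active window contains one of them, say $I_0$. Fix all symbols outside $I_0$. Active windows that contain $I_0$ and start within distance $h$ of each other have aligned dictionary words, even for different contents of $I_0$, because $k-h-r-2d_0-4\ge k_0$. So the content of $I_0$ must be within distance $d_0+2$ of one of at most $k/h+1$ words. Therefore

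$$
\pi_g\le2(k/h+1)(rm)^{d_0+2}m^{-r},
$$

and $r$ is at least a constant multiple of $g$.

If $g>4k$, the gap contains at least $g/(4k)$ disjoint intervals of length $2k$, and each of them must contain an active window. These events are independent. Each has probability at most $2kn(km)^{d_0+2}m^{-k}\le m^{-h}$, so $\pi_g\le m^{-hg/(4k)}$.

In both cases $|\rho_g-1|\le A_2e^{-\gamma_1g}$ for large $n$, where $A_2,\gamma_1>0$ do not depend on $n$ or $g$. By hypothesis this is at most $\psi(g)$ for all $g$ beyond a fixed bound. The finitely many remaining gaps are short. Thus $P\in\mathcal S^+(\psi)$ for large $n$.

Finally, a window of $x$ inside a good block contributes the factor $C^{1/k}$ to $m^nP(x)$. There are at most $(1/M+o(1))n$ other windows, and each contributes at least $1-A_1/k$. So

$$
\ln\big(m^nP(x)\big)\ge\Big(\ln C-\frac{\ln C+A_1}M-o(1)\Big)\frac nk .
$$

Letting $n\to\infty$, then $M\to\infty$ and $\varepsilon\to0$, and then $C\to C_\psi$ completes the proof. ∎

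#### 3.4.2 Proof of Theorem 2(ii)

We may assume that $G<\infty$: otherwise set $\psi$ equal to zero from some gap on, and let that gap tend to infinity. We may also assume that $\lambda_\psi>1$. Put $c=\psi(0)$, and fix $\varepsilon>0$, $0<\beta<1/2$, and $B$ with $N_B:=|\mathcal R_B|>2$. The parameter $k$ will be chosen anew.

We need a function $K$ with two properties that seem to conflict. Its mean square must be as small as $G$-dependence permits, yet it must almost vanish when averaged over a single position. We obtain it by analytic continuation.

*Step 1: the function $K$.* For $e\in\mathcal A^B$, let $F_0(e)$ be the average of $\omega^{\xi\cdot e}$ over $\xi\in\mathcal R_B$. Let $F_1(e)$ be its average over the words $\xi$ with no zero symbol. Both are real. Put $F_\tau=(1-\tau)F_0+\tau F_1$.

Let $\Gamma$ be the subgroup of those $e$ for which $\omega^{\xi\cdot e}$ is constant on $\mathcal R_B$. On $\Gamma$ we have $|F_\tau|=1$ for every complex $\tau$. Off $\Gamma$ we have $|F_\tau|<1$ for $0\le\tau<1$. For uniform $e$, Parseval's identity gives $\mathbf EF_0^2=1/N_B$, so $\Gamma$ has density at most $1/N_B$.

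Choose $0<\tau_0\le1-\beta$ such that $\mathbf EF_\tau^2\le2/N_B$ on $[0,\tau_0]$. Choose a bounded convex open set $\Omega\subset\mathbb C$ containing $[0,1-\beta]$ on which $|F_\tau(e)|\le1$ for all $e$.

Consider the Hilbert space of square integrable analytic functions on $\Omega$, where point evaluations are bounded functionals. By the identity theorem, the evaluations at points of $[0,\tau_0]$ span a dense subspace of its dual. So there are finitely many points $\tau_j\in[0,\tau_0]$ and coefficients $c_j$ such that

$$
\Big|\sum_jc_jf(\tau_j)-f(1-\beta)\Big|\le\beta\quad\text{for every analytic $f$ on $\Omega$ with }|f|\le1. \tag{17}
$$

Now put $q=\lceil(1+\varepsilon)\log n/\log(N_B/2)\rceil$ and $k=qB$. Divide $[1,k]$ into $q$ cells of length $B$, and define

$$
K_\tau(e)=\prod_{\text{cells }I}F_\tau(e_I),\qquad K=\sum_j(\operatorname{Re}c_j)\,K_{\tau_j}.
$$

The function $K$ is a combination of characters indexed by $\mathcal R_k$. Hence it is balanced, and its sum over any $G$ consecutive positions is zero.

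Applying (17) to $\tau\mapsto K_\tau(e)$ gives $|K-K_{1-\beta}|\le\beta$. The average of $F_1$ over any one position is zero, so that of $K_{1-\beta}$ has modulus at most $\beta$. Consequently

$$
|K|\le1+\beta,\qquad K(0)\ge1-\beta,\qquad|\text{average of $K$ over one position}|\le2\beta. \tag{18}
$$

Let $d(w,w')$ be the number of cells, other than the last, on which $w-w'$ is not in $\Gamma$. This is a pseudometric. Since the $c_j$ and $\tau_j$ do not depend on $n$, there are constants $A_3\ge1$ and $0<\theta<1$ with

$$
\mathbf EK^2=O\big((2/N_B)^q\big)=O(n^{-1-\varepsilon}),\qquad|K(w-w')|\le A_3\theta^{d(w,w')}. \tag{19}
$$

*Step 2: planting.* Let $x$ be uniform on $\mathcal A^n$, and let $s_i=x_{i-k+1}^i$. Choose a constant $\gamma>0$ so small that $N_B^{3\gamma q}\le n^{\varepsilon/2}$ and $\theta^{\gamma q}\ge n^{-\varepsilon/4}$ for large $n$. Call $i$ *kept* if $d(s_i,s_{i'})>3\gamma q$ for all $i'<i$. Each difference $s_i-s_{i'}$ is uniform, so

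$$
\Pr\big(d(s_i,s_{i'})\le3\gamma q\big)\le2^qN_B^{-(q-1-3\gamma q)}=O(n^{-1-\varepsilon/2}).
$$

With probability $1-o(1)$, therefore, all but $o(n)$ indices are kept. Define

$$
\Phi(w)=\sum_{i\text{ kept}}K(w-s_i).
$$

Fix $w$. Let $Y_i=K(w-s_i)$ if $i$ is kept and $d(w,s_i)>\gamma q$, and let $Y_i=0$ otherwise. Both conditions depend only on $x_1^{i-1}$, and $K$ is balanced, so $\mathbf E[Y_i\mid x_1^{i-1}]=0$. By (19), for large $n$,

$$
|Y_i|\le b:=A_3\theta^{\gamma q},\qquad\mathbf E[Y_i^2\mid x_1^{i-k}]\le\mathbf EK^2\le b^2/n .
$$

Hence $\mathbf E[\exp(\pm Y_i/b)\mid x_1^{i-k}]\le1+1/n$. By Markov's inequality, the sum of the $Y_i$ over a residue class modulo $k$ exceeds $k^2b$ in modulus with probability at most $2\exp(1-k^2)$. Take a union bound over the $k$ classes and the $m^k$ words $w$. With probability $1-o(1)$, we get $|\sum_iY_i|\le k^3b=o(1)$ for all $w$.

Fix an $x$ for which both of these events occur. For any $w$, at most one kept $i$ has $d(w,s_i)\le\gamma q+1$. For all $w'$ differing from $w$ in at most one position, we then have $\Phi(w')=K(w'-s_i)+o(1)$, or $\Phi(w')=o(1)$ if there is no such $i$. By (18), for large $n$,

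$$
|\Phi|\le1+2\beta,\qquad\Phi(s_i)\ge1-2\beta\ \text{ for kept } i,\qquad|\text{average of $\Phi$ over one position}|\le3\beta .
$$

*Step 3: the source.* Fix $0<t<c/(1+12c)^2$. Let $\kappa=(t/k)\Phi$ on words of length $k$, and $\kappa=0$ on other words. If $\beta$ is small and $n$ is large, then $\|\kappa\|\le c$. So Lemma 3 applies with $L=k$, $\kappa_0=0$, $A=0$ and $\eta=12c$. For small $\beta$, (11) gives

$$
|\rho_0-1|\le(1+12c)^2(1+2\beta)t\le c,\qquad|\rho_g-1|\le3(1+12c)^2\beta t\le\psi(G-1)\quad(1\le g<G).
$$

Also $\rho_g=1$ for $g\ge G$. The source thus belongs to $\mathcal S(\psi)$.

By (10) and Lemma 3, the ratio $Z(x_1^i)/Z(x_1^{i-1})$ is at least $1+(1-12c)(1-2\beta)t/k$ for kept $i$. It is at least $1-O(1/k)$ for the other $i$. Hence

$$
\ln Z(x)\ge\big((1-12c)(1-2\beta)t-o(1)\big)\frac nk .
$$

Let $n\to\infty$, then $\beta\to0$, and then $t\to c/(1+12c)^2$, $\varepsilon\to0$ and $B\to\infty$. The result follows because $B^{-1}\log(N_B/2)\to\log\lambda_\psi$ and

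$$
\frac{(1-12c)\,c}{(1+12c)^2}\ge(1-36c)\ln(1+c).\qquad∎
$$

### 3.5 Proof of Theorem 3

The upper bounds are contained in Lemma 1. The lower bound in (i) is Theorem 2(ii) applied to $\min\{\psi,1/40\}$.

For (ii) we use the standard bound (cf. [4, 6])

$$
\bar R_n(\mathcal S)\ge H(X_1^n)-H(X_1^n\mid\sigma), \tag{20}
$$

valid when $\sigma$ is random and, given $\sigma$, the string $X_1^n$ is drawn from a source $P_\sigma\in\mathcal S$.

Put $r=\lceil6\log n\rceil$, $k=2r+1$ and $j=\lceil\log_m2r\rceil$. Following Gilbert [9], let $\mathcal G$ be the set of words $0^j1v1$ of length $r$ in which $v$ does not contain $0^j$. Its density in $\mathcal A^r$ is at least $m^{-j-2}/2\ge1/(4m^3r)$. Distinct occurrences of words of $\mathcal G$ cannot overlap, since each word ends in $1$ and contains $0^j$ only at its start.

The *key* of $w\in\mathcal A^k$ is $w_2w_4\cdots w_{2r}$. Let $\sigma$ assign independent uniform signs to the elements of $\mathcal G$, and the value $0$ to all other keys. With $t=\min\{\psi(1)/9,\,1/96\}$, define on words of length $k$

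$$
\kappa_\sigma(w)=t\,\sigma(\text{key of }w)\,\cos\frac{2\pi(w_1+w_3+\cdots+w_k)}m .
$$

This kernel is balanced, and its sum over any two consecutive positions is zero. A word of length $2k$ contains at most two windows of each parity with key in $\mathcal G$, so $\|\kappa_\sigma\|\le4t$. Lemma 3 applies with $\kappa_0=0$ and $\eta=1/2$. By (11), the resulting source has $|\rho_g-1|\le9t$ for $g\le1$ and $\rho_g=1$ for $g\ge2$. Thus $P_\sigma\in\mathcal S(\psi)$.

By (10), for $i\ge k$,

$$
mP_\sigma(y_i\mid y_1^{i-1})=1+\alpha\,\kappa_\sigma(y_{i-k+1}^i),
$$

where $\alpha\in[1/2,3/2]$ and the key are determined by the past. Whenever the key lies in $\mathcal G$, this conditional law has entropy at most $\log m-c_1$, with $c_1=c_1(t,m)>0$. Words shorter than $k$ are uniformly distributed under $P_\sigma$, and hence so is each key. Therefore

$$
H(X_1^n\mid\sigma)\le n\log m-\frac{c_1(n-k+1)}{4m^3r}.
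$$

All conditional probabilities are at most $2/3$. So the probability that two windows of $X_1^n$ have the same key is at most $n^2(2/3)^r\le1/n$. If all keys in $y$ are distinct, averaging (8) over $\sigma$ leaves only the empty family, and $\Pr(X_1^n=y)=m^{-n}$. It follows that $H(X_1^n)\ge(n-1)\log m$. Now (20) gives $\bar R_n(\mathcal S(\psi))=\Omega(n/\log n)$. ∎

### 3.6 Proof of Theorem 4

For the upper bound use the block code of Section 2.2, with $k=\lfloor\log_m(n/\log^4n)\rfloor$ and $N=\lfloor n/k\rfloor$. Its expected length is at most $NH(X_1^k)+m^k\log(N+1)+O(k)$. For a source in $\mathcal I(E)$, the chain rule gives $H(X_1^n)\ge N(H(X_1^k)-E)$. The redundancy is therefore at most $(E+o(1))n/\log_mn$.

For the lower bound let $k=\lceil(1+\varepsilon)\log_mn\rceil$, and let $\sigma:\mathcal A^{k-2}\to\mathbb Z_m$ be a uniformly random function. Define

$$
P_\sigma(y)=m^{-|y|}\prod_{i=k}^{|y|}\Big(1+\delta\cos\frac{2\pi\big(y_{i-k+1}+\sigma(y_{i-k+2}^{i-1})+y_i\big)}m\Big).
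$$

This is a stationary Markov source. All of its transition laws have the same entropy, say $\log m-\Delta$. By continuity we can choose $\delta=o(1)$ so that $\Delta=E/(k-1)$. Under $P_\sigma$,

$$
H(X_1^\ell)=\ell\log m-(\ell-k+1)_+\,\Delta .
$$

Hence $\mathbf I(X_1^a;X_{a+1}^{a+b})\le(k-1)\Delta=E$, and $P_\sigma\in\mathcal I(E)$.

Suppose that the argument of $\sigma$ at step $i$ has not been used at an earlier step. Then the value of $\sigma$ there is uniform given $X_1^{i-1}$, and so is $X_i$. The probability that the argument has been used before is at most $n((1+\delta)/m)^{k-2}=n^{-\varepsilon+o(1)}$. Under the mixture, therefore, $H(X_1^n)\ge n\log m-n^{1-\varepsilon+o(1)}$, and (20) gives

$$
\bar R_n(\mathcal I(E))\ge\frac{(n-k+1)E}{k-1}-n^{1-\varepsilon+o(1)} .
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
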